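# How Many Beliefs Does a Bayes-Adaptive POMDP Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learner in a fully observable MDP can reach only polynomially many beliefs in $t$ steps. We ask what happens to this number, $N(t)$, in the Bayes-Adaptive POMDP, where the state is hidden. For the Tiger problem it is given by plane partitions, and $\ln N(t)\sim c\,t^{2/3}$ with $c\approx2.009$. We prove two general results. (1) A sharp inequality bounds $N(t)$ in terms of the number of beliefs of an agent that knows a typical model. In particular, learning never turns subexponential growth into exponential growth. (2) With $n$ hidden states, either $N(t)$ is exponential, or $\ln N(t)=O(t/\ln\cdots\ln t)$ with $2n$ logarithms. A Tiger problem with $n$ doors shows that at least $n-1$ logarithms are needed. The same gap, with the same near-optimal depth, holds for all finitely generated semigroups of $n\times n$ matrices. Below the gap, Bayes-optimal planning takes time subexponential in the horizon.

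# 1 Introduction

An exact planner evaluates the beliefs that the agent may come to hold, and two histories that lead to the same belief need only one evaluation. In a Bayes-Adaptive MDP [2] the saving is large, since the belief is a table of counts. Ross, Chaib-draa and Pineau [1] extended this model to hidden states. They bound the number of count vectors inside one belief, but their lookahead planner treats each history as a new belief. How many different beliefs there are does not seem to have been asked.

For known POMDPs, reachable beliefs have been studied at finite precision, through covering numbers [3]. The closest work on exact counts is in algebra. Okniński found matrix semigroups whose growth lies strictly between polynomial and exponential, and Nathanson studied such examples through partitions [4, 5]. Cedó and Okniński [6] conjectured that a finitely generated semigroup of $n\times n$ matrices with no free noncommutative subsemigroup grows subexponentially, and proved this for $n\le4$. Growth scales built from iterated logarithms appear in Petrogradsky's work on Lie algebras [7].

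We consider two questions: (1) how many beliefs does ignorance of the model add? (2) how close to exponential can their number be, without being exponential? For the first, we separate the belief about the state from the likelihood of the history, and show that the likelihood costs one more iterated logarithm. For the second, we show that the worst-case number of iterated logarithms is linear in the number of states.

The second result is a theorem on matrix products. Its qualitative part is the statement conjectured in [6], and our concern is the rate. We test both results on the Tiger domain of [1] and on an extension with $n$ doors. The extension shows that the first bound, and the number of logarithms in the second, are optimal up to constant factors.

# 2 Bayes-Adaptive POMDP

Consider a POMDP with finite sets of states $S$, actions $A$ and observations $Z$. It has transition probabilities $T^{sas'}$, observation probabilities $O^{s'az}$ and initial belief $b_0$. Let $n=|S|$. Rewards are known and are not part of the observation.

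As in the experiments of [1], each row of $T$ and $O$ is either known or has its own independent Dirichlet prior. A zero count means a zero probability. After one coordinate of each unknown row is eliminated, the model is a point $\theta$ of a full-dimensional polytope $\Theta\subset\mathbb R^d$. The prior has a positive density on the interior of $\Theta$.

A belief of the Bayes-Adaptive POMDP (BAPOMDP) is a distribution over states and count vectors. It describes a posterior on $S\times\Theta$ as a mixture of Dirichlet distributions. We identify beliefs that describe the same posterior, since they give every plan the same value.

Let $N(t)$ be the number of beliefs reachable in at most $t$ steps. Let $N_\theta(t)$ be the corresponding number for the ordinary POMDP with known model $\theta$. Constants may depend on the BAPOMDP, but not on $t$. Iterated logarithms are written
$$L_0(t)=t,\qquad L_{j+1}(t)=\ln(e+L_j(t)).$$

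# 3 Counting Beliefs

## 3.1 Beliefs as Polynomial Vectors

Let $\Sigma=A\times Z$. For $\sigma=(a,z)$, define the matrix $M_\sigma(s,s')=T^{sas'}O^{s'az}$, whose entries are polynomials in $\theta$. For a history $h=\sigma_1\cdots\sigma_t$, put
$$M_h=M_{\sigma_1}\cdots M_{\sigma_t},\qquad v_h=b_0M_h .$$
Vectors are rows throughout. The sum of the coordinates of $v_h$, written $\|v_h\|$, is the likelihood of $h$.

The history is possible when $v_h\neq0$. Its posterior then has density proportional to $v_h(\theta)_s$ with respect to the prior. So two histories give the same belief exactly when their vectors differ by a *constant* factor.

Let $\hat N(t)$ count the nonzero vectors $v_h$ with $|h|\le t$. Let $N_0(t)$ count them up to a factor in the field of rational functions $\mathbb R(\theta)$. Then
$$N_\theta(t)\le N_0(t)\le N(t)\le\hat N(t)\qquad\text{for all }\theta\in\Theta,\tag{1}$$
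and $N_\theta=N_0$ for almost every $\theta$. Indeed, possibility and equality of beliefs under $\theta$ are decided by the vanishing of coordinates and $2\times2$ minors of the vectors $v_h(\theta)$. Each of these countably many polynomials vanishes either everywhere or on a null set.

Thus $N_0$ counts the beliefs of an agent that knows a typical model. Such an agent can discard the likelihood. The learner has to keep it, as a function of $\theta$.

## 3.2 The Price of an Unknown Model

**Theorem 3.1.** *For every BAPOMDP there is a constant $C$ such that, for all $t\ge2$ and $1\le m\le t$,*
$$\ln N(t)\le\ln\hat N(t)\le C\Big(\frac tm\ln\big(2N_0(m)\big)+N_0(m)\ln t\Big).$$

*Proof.* See the appendix. The history is cut into blocks of length $m$, each block is replaced by a representative, and the correction factors are counted without regard to their order. □

**Corollary 3.1.**

1. *If $N_0(t)=O(t^k)$, then $\ln N(t)=O(t^{k/(k+1)}\ln t)$.*
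2. *If $\ln N_0(t)=O(t/L_j(t))$ with $j\ge1$, then $\ln N(t)=O(t/L_{j+1}(t))$.*

*Proof.* Take $m=\lceil t^{1/(k+1)}\rceil$ and $m=\lceil\ln t\rceil$, respectively. □

The case $k=0$ recovers the polynomial count for Bayes-Adaptive MDPs. Tiger has $k=2$ and attains the exponent $2/3$.

# 4 The Growth Gap: Theory and Algorithms

Theorem 3.1 compares two counts. We now give a bound whose form depends only on the number of states.

## 4.1 Products of Matrices

Two matrices form a *free pair* if distinct nonempty words in them have distinct products.

**Theorem 4.1.** *Suppose that finitely many $n\times n$ matrices over a field generate a semigroup with no free pair. Let $g(t)$ be the number of distinct products of at most $t$ generators. Then*
$$\ln g(t)=O\big(t/L_{2n}(t)\big).$$

*Proof.* See the appendix. The argument is a joint induction on dimension and rank. □

Products of a fixed rank are governed by virtually nilpotent groups, by a theorem of Okniński and Salwa [8]. This is also the starting point of [6]. We show that one central extension costs one logarithm. Going through a central series at each rank would then cost about $n^2/2$ logarithms.

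The linear bound needs a further idea. Modulo a central subgroup, the products of rank $r$ in dimension $n$ can be read from products of rank at least $r-1$ in dimension $n-1$. The induction can therefore run on $2n-r$.

## 4.2 The Gap for Beliefs

**Theorem 4.2.** *For every BAPOMDP with $n$ states, exactly one of the following holds.*

1. *There is $\kappa>0$ such that $N(t)\ge N_0(t)\ge\frac12e^{\kappa t}$ for all $t$.*
2. *$\ln N(t)=O(t/L_{2n}(t))$.*

*Proof.* See the appendix, where Theorems 3.1 and 4.1 are combined. □

By (1), the first case holds as soon as one model in $\Theta$ has exponentially many beliefs, and then almost every model does.

For an example in the style of Blackwell [9], let a tiger change sides with probability $1/3$ at each step, and let it be heard correctly with probability $3/4$. The odds are updated by the two maps $x\mapsto3^{\pm1}(2x+1)/(x+2)$. These are injective and have disjoint ranges, so there are at least $2^t$ beliefs. Any prior whose polytope contains this model falls in the first case. The second case depends on structural knowledge, such as knowing that listening does not move the tiger.

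## 4.3 Exact Planning

**Corollary 4.1.** *For a fixed BAPOMDP, an optimal $D$-step policy can be computed with $N(D)D^{O(1)}$ arithmetic operations and comparisons. In the second case of Theorem 4.2, for a fixed discount factor, an $\epsilon$-optimal policy can be computed with $\epsilon^{-o(1)}$ operations.*

*Proof.* Represent a belief by $v_h$, scaled so that $\|v_h\|$ has prior mean one. It has polynomially many coefficients. Expected rewards and observation probabilities are linear combinations of Dirichlet moments. Run the lookahead of [1, Algorithm 4.2] with exact updates, keeping a sorted table of the values and actions already found for each belief and depth. For the second claim, take $D=O(\ln(1/\epsilon))$ and act arbitrarily after step $D$. □

For comparison, the lookahead of [1] visits $(|A||Z|)^D$ leaves, and the size of its finite model is a power of $1/\epsilon$.

# 5 Results on Two Domains

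## 5.1 Tiger

We use the version of Tiger [10] studied in [1]. Listening leaves the tiger in place. The probabilities $p$ and $q$ of hearing it on the left, when it is on the left and on the right respectively, are unknown. Opening a door ends the episode and places the tiger uniformly at random, as at the start. The observation after an opening is uninformative, so we take it to be a fixed symbol.

**Theorem 5.1.** *In Tiger, $N_0(t)=\binom{t+2}2$, while*
$$\sum_{t\ge0}N(t)x^t=\frac1{(1-x)^2}\prod_{k\ge1}\frac1{(1-x^k)^k}.$$
*Consequently $\ln N(t)\sim3(\zeta(3)/4)^{1/3}t^{2/3}$.*

*Proof.* See the appendix. The belief retains the tally of every completed episode in which the agent listened, and forgets the order of these episodes. □

The infinite product is MacMahon's generating function for plane partitions. The sequence $N(t)$ begins $1,3,8,19,43,91$. At depth 10 there are 2459 beliefs, against $6^{10}$ leaves in the full lookahead tree. Corollary 4.1 gives an $\epsilon$-optimal policy in $\exp(O(\ln^{2/3}(1/\epsilon)))$ operations.

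## 5.2 Tiger with $n$ Doors

The tiger is now placed uniformly behind one of $n$ doors. Listening returns a bit, which is 1 with an unknown probability $x_s$ when the tiger is behind door $s$. For each $2\le j\le n$ there is an action *shuffle $j$*. If the tiger is behind one of the first $j$ doors, this action places it uniformly among them. Otherwise it does nothing. Its observation is a fixed symbol. For $n=2$ the beliefs are those of Tiger.

**Theorem 5.2.** *For $n\ge3$ doors,*
$$\ln N(t)=\Theta\Big(t\big/\sqrt{L_{n-2}(t)}\Big).$$

*Proof.* See the appendix. Each new door lets the belief store a set of histories of the previous problem. □

The upper bound is obtained from Theorem 3.1, which is therefore tight up to its constant. Theorems 5.1 and 5.2 also show that $L_{2n}$ cannot be replaced by $L_{n-2}$ in Theorem 4.2, nor therefore in Theorem 4.1. In both theorems, the least valid number of logarithms lies between $n-1$ and $2n$.

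# 6 Conclusion

Between the polynomial growth of Bayes-Adaptive MDPs and exponential growth, BAPOMDPs show an infinite hierarchy of rates. Ignorance of the model moves a problem up by at most one logarithm, and $n$ hidden states allow $\Theta(n)$ logarithms.

We have not determined the exact number between $n-1$ and $2n$. Our bounds are asymptotic for a fixed model, and the planning gain they guarantee becomes very small as $n$ grows. Theorem 5.2 shows that this is unavoidable for a planner that visits every belief.

# Appendix: Theorems and Proofs

We begin with two lemmas and Theorem 3.1. We then list three published results and use them to prove Theorems 4.1 and 4.2. The two domains come last.

In the first two lemmas, $\mathbb K=\mathbb R(\theta)$, and $\mathcal V\subset\mathbb K^n$ is the set of nonzero vectors $v_h$. The subspaces in the first lemma are the components of the linear hull of Bell and Smertnig [11].

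**Lemma 6.1.** *There are finitely many subspaces $W_i$ covering $\mathcal V$, and finite sets $X_i\subset\mathcal V\cap W_i$, such that $X_i$ is not covered by $n$ proper subspaces of $W_i$.*

*Proof.* Start with $W=\mathbb K^n$. Whenever $\mathcal V\cap W$ is covered by a finite, possibly empty, family of proper subspaces of $W$, replace $W$ by that family. Dimensions decrease, so this process ends.

Let $W_i$ be a remaining subspace, of dimension $k$. If $k=1$, take one vector of $\mathcal V\cap W_i$. Otherwise choose $nk$ such vectors in turn, each outside every subspace spanned by at most $k-1$ earlier ones. A proper subspace contains at most $k-1$ of them. □

Fix $c$ such that every vector of every $X_i$ equals $v_u$ for some $|u|\le c$. Since $N_0(m+1)\le(1+|\Sigma|)N_0(m)$, we have $N_0(m+c)=O(N_0(m))$.

**Lemma 6.2.** *The nonzero restrictions $M_w|_{W_i}$ with $|w|\le m$ fall into at most $(2N_0(m))^{O(1)}$ classes modulo scalars in $\mathbb K^\times$.*

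*Proof.* Call $(\mathbb K\,xM)_{x\in X_i}$ the *signature* of a restriction $M$. There are at most $s=(N_0(m+c)+1)^{|X_i|}$ signatures.

Suppose that $M$ and $M'$ have the same signature and the same kernel. As $X_i$ spans $W_i$, they have the same image, and $M'=ME$ for an automorphism $E$ of that image. Each $xM$ with $x\in X_i$ lies in an eigenspace of $E$. There are at most $n$ eigenspaces, so the preimage of one of them is all of $W_i$. Hence $E$ is a scalar, and $M$ and $M'$ are in the same class.

Let $k_r$ count the classes of rank at least $r$. If $M_w|_{W_i}$ has rank $r$, its kernel is that of the shortest prefix of $w$ whose restriction has rank $r$. This prefix is empty, or is a word whose restriction has larger rank followed by one letter. So there are at most $1+|\Sigma|k_{r+1}$ possible kernels, and
$$k_r\le k_{r+1}+(1+|\Sigma|k_{r+1})s,\qquad k_{n+1}=0 .$$
Thus $k_1=O(s^n)$. □

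**Theorem 3.1.** *For $t\ge2$ and $1\le m\le t$, $\ \ln\hat N(t)\le C\big(\frac tm\ln(2N_0(m))+N_0(m)\ln t\big)$.*

*Proof.* For each $i$ and each class in Lemma 6.2, fix a representative word of length at most $m$.

Cut a possible history $h$, with $|h|\le t$, into blocks $w_1\cdots w_p$ of length at most $m$, where $p\le2t/m$. For each $k$, choose $W_i$ containing $v_{w_1\cdots w_{k-1}}$. On this subspace $M_{w_k}=c_kM_{\tilde w_k}$, where $\tilde w_k$ is a representative and $c_k\in\mathbb K^\times$. By induction on $k$,
$$v_h=c_1\cdots c_p\;v_{\tilde w_1\cdots\tilde w_p}.$$
The list of representatives has $(2N_0(m))^{O(t/m)}$ possible values.

To count the scalars, choose $v_u\in X_i$ with $|u|\le c$ and $v_uM_{w_k}\ne0$. Then
$$c_k=\frac{\|v_{uw_k}\|/\|v_u\|}{\|v_{u\tilde w_k}\|/\|v_u\|}.$$
The numerator and the denominator each telescope into at most $m$ nonzero factors $\|v_{y\sigma}\|/\|v_y\|$ with $|y|\le m+c$. Such a factor depends only on $\sigma$ and on the line $\mathbb Kv_y$.

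Therefore $c_1\cdots c_p$ is a monomial in a fixed set of at most $|\Sigma|N_0(m+c)$ rational functions, with exponents in $[-2t,2t]$. It has at most $(4t+1)^{O(N_0(m))}$ values. Multiplying the two counts proves the theorem. □

The proof of Theorem 4.1 uses the following results.

* **Okniński and Salwa** ([8]; see also [4, Chapter 6]). Over a finitely generated field, a subsemigroup of $GL_r$ with no free pair generates a group with a nilpotent subgroup of finite index.
* **Lie and Kolchin** [12]. Over an algebraically closed field, a connected solvable algebraic subgroup of $GL_r$ preserves a complete flag of subspaces.
* **Magnus** [13, Chapter 5]. In a nilpotent group of class at most $\nu$, the product of a word in given elements, without inverses, depends only on how often each word of length at most $\nu$ occurs in it as a subsequence. So $q$ elements have at most $(t+1)^{\nu^2q^\nu}$ products of length at most $t$.

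We say that an increasing family of finite sets $Y(t)$ has *level $j$*, for $j\ge1$, if $\ln(1+|Y(t)|)=O(t/L_j(t))$. Finite unions, finite Cartesian products and the substitution $t\mapsto2t$ preserve the level. Level $j$ implies level $j+1$.

**Lemma 6.3.** *Let $H$ be a nilpotent group and $H_0$ a central subgroup. Let $\mathcal W$ be a set of finite sequences of elements of $H$, each term carrying a positive integer weight. Assume that $\mathcal W$ is closed under taking consecutive subsequences. Let $Y(t)$ be the set of terms of weight at most $t$, and let $\Pi(t)$ be the set of products of sequences of total weight at most $t$. If $Y$ and the image of $\Pi$ in $H/H_0$ have level $j$, then $\Pi$ has level $j+1$.*

*Proof.* Let $\nu\ge1$ bound the class of $H$, and let $t$ be large. Since $\ln(1+|Y(m)|)=O(m)$, there is a constant $\delta>0$ such that $m=\lfloor\delta\ln t\rfloor$ satisfies $|Y(m)|^\nu\le\sqrt t$.

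Write a product in $\Pi(t)$ as $g_0y_1g_1\cdots y_pg_p$. Here the $y_k$ are the terms of weight greater than $m$, so $p\le t/m$, and the $g_k$ are the products of the runs between them. Record
$$(g_0H_0,\ y_1,\ g_1H_0,\ \dots,\ y_p,\ g_pH_0)\qquad\text{and}\qquad g_0g_1\cdots g_p .$$
These two records determine the product. Indeed, multiplying each $g_k$ by some $z_k\in H_0$ multiplies both the product and the second record by $z_0\cdots z_p$.

By Magnus's theorem, the second record has $\exp(O(\sqrt t\ln t))$ values.

The first record has at most $P=\lfloor3t/m\rfloor$ entries, whose weights sum to at most $t$. The weights can be chosen in at most $\binom{t+P+1}{P}=\exp(O(t\ln m/m))$ ways. An entry of weight $\ell$ has weight at most $\ell+m$, so by hypothesis it has $\exp(O((\ell+m)/L_j(m)))$ values. Hence the first record has $\exp(O(t/L_j(m)))$ values. Finally, $L_j(m)=\Theta(L_{j+1}(t))$. □

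The induction requires a setting slightly more general than semigroups. Let $\mathbb K$ now be any algebraically closed field. A *system of dimension $n$* is a finite directed multigraph whose edges $e$ carry matrices $M_e\in\mathbb K^{n\times n}$. The *value* of a path $w$ consists of its start, its end and its product $M_w$. The rank of a path or value is that of its matrix, and in products we identify a value with its matrix. The system is *tame* if no two closed paths at the same vertex give a free pair.

**Lemma 6.4.** *In a tame system of dimension $n\ge1$, let $U_r(t)$ be the set of values of rank at least $r$ of paths of length at most $t$. For $1\le r\le n+1$, the family $U_r$ has level $2n-r+1$.*

*Proof.* We use induction on $n$ and, for fixed $n$, downward induction on $r$. The family $U_{n+1}$ is empty. Let $r\le n$ and put $j=2n-r$. By induction, $U_{r+1}$ has level $j$. If $r\ge2$, so does the family $U_{r-1}$ of every tame system of dimension $n-1$. We must show that the values of rank exactly $r$ have level $j+1$.

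*Step 1: atoms.* An *atom* is a nonempty path of rank $r$ whose nonempty proper prefixes have larger rank. It is an empty path or a path of larger rank, followed by one edge. So the set $\mathcal A(t)$ of values of atoms of length at most $t$ has level $j$.

Every subpath of a path of rank $r$ has rank at least $r$. Cutting from the left, we can therefore write a path of rank $r$ as a sequence of atoms, followed by a remainder that is empty or has larger rank.

*Step 2: components.* This step follows the exterior algebra argument of [14]; see also [4]. Form a directed graph $\Gamma$ on all values of rank $r$, with an edge $x\to y$ when $y$ starts where $x$ ends and $xy$ has rank $r$.

Factor each matrix as $x=J_xB_x$, with $J_x$ of size $n\times r$ and $B_x$ of size $r\times n$. The rank condition says that $B_xJ_y$ is invertible. In particular, the product along any walk in $\Gamma$ has rank $r$.

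Let $q$ be $\binom nr$ times the number of vertices of the system. Let $\beta_x\in\mathbb K^q$ list the maximal minors of $B_x$ in the block indexed by the end of $x$, with zeros elsewhere. Let $\alpha_y$ list those of $J_y$ in the block indexed by the start of $y$. By the Cauchy–Binet formula, $x\to y$ exactly when $\langle\beta_x,\alpha_y\rangle\ne0$.

Consider edges $x_k\to y_k$, $1\le k\le p$, with no edge $x_l\to y_k$ for $l>k$. The matrix $(\langle\beta_{x_l},\alpha_{y_k}\rangle)$ is triangular with nonzero diagonal, so $p\le q$. This has two consequences.

* At most $q$ strongly connected components of $\Gamma$ contain an edge. To see this, order any finite number of them topologically and take one edge from each.
* A walk changes component at most $2q$ times. To see this, take every second edge at which it does so.

The atoms of Step 1 form a walk in $\Gamma$, which thus splits into at most $2q+1$ pieces, each inside one component. It suffices to fix a component $\Omega$ containing an edge, and to prove that products of walks of atoms in $\Omega$, indexed by total length, have level $j+1$.

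*Step 3: the group.* Fix $o\in\Omega$ and a rank factorization $o=JB$. Let $\mathcal S$ be the set of invertible matrices $BM_wJ$, where $w$ runs from the end of $o$ to its start. This is a nonempty semigroup over a finitely generated field.

We have $B(M_wo)=(BM_wJ)B$, and $B$ has full row rank. So a free pair in $\mathcal S$ would come from a free pair of closed paths, and there is none. By [8], the group $G$ generated by $\mathcal S$ has a nilpotent subgroup of finite index.

Let $H$ be the identity component of the Zariski closure $\overline G$ in $GL_r(\mathbb K)$. It lies in the closure of that subgroup, so it is nilpotent. It therefore preserves a flag $F_1\subset\dots\subset F_r=\mathbb K^r$ with $\dim F_k=k$. The image of $\mathcal S$ in the finite group $G/(G\cap H)$ is a generating subsemigroup, hence the whole group. So we can choose a finite set $\Lambda\subset\mathcal S$ of coset representatives.

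For $x\in\Omega$, a walk from $o$ to $x$ gives a path $u_x$, from the end of $o$ to the end of $x$, such that $BM_{u_x}$ has the same row space as $x$. Change the factorization of $x$ so that $B_x=BM_{u_x}$. A walk back to $o$ gives a path $u'_x$ with $B_xM_{u'_x}J\in\mathcal S$. For an edge $x\to y$ in $\Omega$,
$$(B_xJ_y)(B_yM_{u'_y}J)=BM_{u_x}\,y\,M_{u'_y}J\in\mathcal S ,$$
so $B_xJ_y\in G$.

Take a walk of atoms $x_0\to\dots\to x_p$ in $\Omega$, with lengths $\ell_0,\dots,\ell_p$, and any $\rho_0\in\Lambda$. Define $h_k\in G\cap H$ and $\rho_k\in\Lambda$ by
$$\rho_{k-1}B_{x_{k-1}}J_{x_k}=h_k\rho_k .$$
With $f_k=\rho_kB_{x_k}$, this gives
$$f_0\,x_1\cdots x_p=h_1\cdots h_p\,f_p .\tag{2}$$
Give $h_k$ the weight $\ell_{k-1}+\ell_k$. Let $\mathcal W$ be the set of all sequences $(h_1,\dots,h_p)$ obtained in this way. It is closed under taking consecutive subsequences. In the notation of Lemma 6.3, $|Y(t)|\le|\Lambda||\mathcal A(t)|^2$, so $Y$ has level $j$.

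By (2), a product $x_0\cdots x_p$ of total length at most $t$ is determined by $x_0,x_p,\rho_0,\rho_p$ and an element of $\Pi(2t)$. By Lemma 6.3, it remains to find a central subgroup $H_0$ of $H$ such that $\Pi$ modulo $H_0$ has level $j$.

If $r=1$, take $H_0=H$. If $r\ge2$, let $H_0$ consist of the elements acting trivially on both $F_{r-1}$ and $\mathbb K^r/F_1$. They have the form $I+\Delta$, with $\Delta$ in the one-dimensional space $\mathrm{Hom}(\mathbb K^r/F_{r-1},F_1)$. Conjugation by $H$ acts on this space by scalars. If $H_0$ is nontrivial, it contains a nontrivial central element, being a normal subgroup of a nilpotent group. All the scalars then equal 1. So $H_0$ is central.

*Step 4: two systems of smaller dimension.* Let $r\ge2$. For a vertex $i$, let $\mathcal R_i\subset\mathbb K^{r\times n}$ be the set of matrices $BM_u$, where $u$ runs from the end of $o$ to $i$. Call $X\in\mathbb K^{r\times n}$ *live at $i$* if $XM_{u'}J$ is invertible for some path $u'$ from $i$ to the start of $o$. Each matrix $f_k$ of Step 3 belongs to $\mathcal R_i$ and is live at $i$, where $i$ is the end of $x_k$.

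The Zariski closure of $\mathcal R_i$ has finitely many irreducible components $P$, and $\mathcal R_i\cap P$ is dense in each. For every such $P$ and every edge $e$ from $i$ to $i'$, fix a component $Pe$ of the closure of $\mathcal R_{i'}$ that contains $PM_e$. Define
$$V_k(P)=\sum_{X\in P}F_kX\subset\mathbb K^n .$$
Then $V_k(P)M_e\subset V_k(Pe)$. We claim that, for every live $X\in P$,
$$\{v\in\mathbb K^r:\ vX\in V_k(P)\}=F_k .\tag{3}$$

Choose $E=M_{u'}J$ with $XE$ invertible. Let $P^\circ$ be the set of $X'\in P$ with $X'E$ invertible. It is open and dense in $P$, and irreducible. Right multiplication by $E$ sends its dense subset $\mathcal R_i\cap P^\circ$ into $\mathcal S$. Hence $P^\circ E$ is an irreducible subset of $\overline G$, and it lies in the single coset $H\,XE$.

It follows that $F_kX'E\subset F_kXE$ for $X'\in P^\circ$, and by density for all $X'\in P$. Thus $V_k(P)E\subset F_kXE$. If $vX\in V_k(P)$, then $vXE\in F_kXE$, so $v\in F_k$. The other inclusion holds by definition, which proves (3).

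Form a finite graph whose vertices are the pairs $(i,P)$ such that $P$ contains a matrix live at $i$. Give it an edge $(i,P)\to(i',Pe)$ for each $e$, whenever both pairs are vertices. At each vertex $V_1(P)\neq0$, and $V_{r-1}(P)\ne\mathbb K^n$ by (3).

The matrices $M_e$ induce two systems on this graph, one on the spaces $V_{r-1}(P)$ and one on the spaces $\mathbb K^n/V_1(P)$. After choosing bases and padding with zeros, both have dimension $n-1$. Both are tame, because closed paths project to closed paths, and a relation between matrices also holds between the maps they induce.

*Step 5: counting modulo $H_0$.* Let $h=h_1\cdots h_p$ come from a nonempty sequence in $\mathcal W$ of weight at most $t$. Let $w$ be the concatenation of the atoms $x_1,\dots,x_p$. Then $|w|\le t$, and $f_0M_w=hf_p$ by (2).

Choose a component $P$ containing $f_0$ and follow $w$ from it. For each prefix $w'$, the component reached contains $f_0M_{w'}$. This matrix is live, because $hf_p$ is. So $w$ lifts to a path of the new graph, ending at a component $P'$ that contains $hf_p$.

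In the first system, this path sends $vf_0$ to $vhf_p$ for $v\in F_{r-1}$. As $f_p$ has full row rank, its value has rank at least $r-1$. Together with $f_0$ and $f_p$, this value determines the action of $h$ on $F_{r-1}$.

In the second system, the path sends the class of $vf_0$ to the class of $vhf_p$, for $v\in\mathbb K^r$. Apply (3) to $hf_p$, and recall that $h$ preserves $F_1$. This shows that $f_p$ induces an injection $\mathbb K^r/F_1\to\mathbb K^n/V_1(P')$. So this value also has rank at least $r-1$. Together with $f_0$ and $f_p$, it determines the action of $h$ on $\mathbb K^r/F_1$.

Hence $hH_0$ is determined by $f_0$, $f_p$ and the two values. The pair $(f_0,f_p)$ has at most $|\Lambda|^2|\mathcal A(t)|^2$ possibilities. The two values lie in families of level $j$, by induction. So $\Pi$ modulo $H_0$ has level $j$, as required. □

**Theorem 4.1.** *A finitely generated semigroup of $n\times n$ matrices with no free pair satisfies $\ln g(t)=O(t/L_{2n}(t))$.*

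*Proof.* Pass to the algebraic closure of the field. Apply Lemma 6.4, with $r=1$, to the system with one vertex and one loop for each generator. This counts every product except the zero matrix. □

**Theorem 4.2.** *Either $N_0(t)\ge\frac12e^{\kappa t}$ for some $\kappa>0$ and all $t$, or $\ln N(t)=O(t/L_{2n}(t))$, and not both.*

*Proof.* The two cases exclude each other by (1). Let $V$ be the span of the vectors $v_h$ over $\mathbb R(\theta)$. It is invariant under every $M_\sigma$. Let $g(t)$ count the restrictions $M_h|_V$ with $|h|\le t$. Choose a basis of $V$ among the vectors $v_u$, and let $c'$ bound the lengths of these words $u$. A restriction is determined by its values on the basis, so
$$\hat N(t)\le g(t)\le(\hat N(t+c')+1)^n .$$

If the restrictions contain no free pair, Theorem 4.1 gives the second case. Otherwise $g$ grows exponentially, so $\ln\hat N(t)\ge\kappa't$ for some $\kappa'>0$ and all large $t$. Divide the inequality of Theorem 3.1 by $t$, and let $t\to\infty$ with $m$ fixed. We obtain $\kappa'\le(C/m)\ln(2N_0(m))$ for every $m\ge1$, which is the first case. □

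**Theorem 5.1.** *In Tiger, $N_0(t)=\binom{t+2}{2}$, the generating function of $N(t)$ is $(1-x)^{-2}\prod_k(1-x^k)^{-k}$, and $\ln N(t)\sim3(\zeta(3)/4)^{1/3}t^{2/3}$.*

*Proof.* Say that an episode has *tally* $(i,j)$ if the tiger was heard $i$ times on the left and $j$ times on the right. Put
$$f_{ij}=\tfrac12\big(p^i(1-p)^j+q^i(1-q)^j\big),$$
so that $f_{00}=1$. If the completed episodes have tallies $(i_k,j_k)$ and the current one has tally $(i,j)$, then
$$v_h=\tfrac12\Big(\prod_kf_{i_kj_k}\Big)\big(p^i(1-p)^j,\ q^i(1-q)^j\big).\tag{4}$$
The ratio of the two coordinates determines $(i,j)$, and conversely. This gives $N_0$.

We claim that a finite product $\prod f_{ij}^{e_{ij}}$ over $(i,j)\ne(0,0)$, with integer exponents not all zero, is never constant. Set $\xi=p/q$ and $\eta=(1-p)/(1-q)$. Then
$$q=\frac{1-\eta}{\xi-\eta},\qquad1-q=\frac{\xi-1}{\xi-\eta},\qquad f_{ij}=\tfrac12q^i(1-q)^j(1+\xi^i\eta^j).$$
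In particular $\mathbb C(p,q)=\mathbb C(\xi,\eta)$.

Choose $(i,j)$ with $e_{ij}\ne0$ and $i+j$ maximal. Write $\xi^i\eta^j=\mu^g$, where $g=\gcd(i,j)$ and $\mu$ is a monomial. Let $\omega$ be a primitive $2g$-th root of unity. The monomial $\mu$ belongs to a basis of the group of Laurent monomials. So $\mu-\omega$ is prime in $\mathbb C[\xi^{\pm1},\eta^{\pm1}]$, and a monomial is constant modulo this prime only if it is a power of $\mu$.

Since $\omega\ne1$, this prime divides none of $1-\eta$, $\xi-1$ and $\xi-\eta$. It divides $1+\xi^{i'}\eta^{j'}$ exactly when $\xi^{i'}\eta^{j'}=\mu^{g'}$ with $\omega^{g'}=-1$, which forces $g'\ge g$. By maximality, $f_{ij}$ is the only factor of the product with nonzero order at this prime. This proves the claim.

Beliefs therefore correspond one to one to a current tally together with a multiset of nonzero completed tallies. By (4), these data also determine $v_h$, so $\hat N=N$.

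A completed tally $(i,j)$ takes $i+j+1$ steps, so exactly $k$ tallies take $k$ steps. The current tally takes $i+j$ steps. A belief reachable within $t$ steps is reached in exactly $t$ steps with a unique number of empty episodes. This gives the generating function.

The coefficient $\mathrm{PL}(t)$ of $x^t$ in the infinite product is the number of plane partitions of $t$. Wright [15] proved that $\ln\mathrm{PL}(t)\sim3(\zeta(3)/4)^{1/3}t^{2/3}$. Finally, $\mathrm{PL}(t)\le N(t)\le(t+1)^2\mathrm{PL}(t)$. □

**Theorem 5.2.** *For $n\ge3$ doors, $\ln N(t)=\Theta(t/\sqrt{L_{n-2}(t)})$.*

*Proof.* A superscript $(j)$ refers to the problem with $j$ doors. Put $\lambda_2(t)=t^{1/3}$, and $\lambda_j(t)=\sqrt{L_{j-2}(t)}$ for $j\ge3$. For each $j\ge2$ and each fixed $\kappa>0$, there is an integer $m=m(t)$, polylogarithmic in $t$, with
$$m/\lambda_j(m)\sim\kappa\ln t,\qquad\lambda_j(m)=\Theta(\lambda_{j+1}(t)).\tag{5}$$
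Take $m=\lceil(\kappa\ln t)^{3/2}\rceil$ if $j=2$, and $m=\lceil\kappa\lambda_{j+1}(t)\ln t\rceil$ otherwise.

Let $E^{(j)}(t)$ count the likelihoods $\|v^{(j)}_w\|$ of possible histories of length at most $t$, up to constant factors. Then $E^{(j)}\le N^{(j)}\le\hat N^{(j)}$. We prove by induction that the logarithms of all three are $\Theta(t/\lambda_j(t))$. For $j=2$, the previous proof gives $\hat N^{(2)}=N^{(2)}$ and $E^{(2)}(t)\ge\mathrm{PL}(t)$.

A history $w$ of the $j$-door problem is also a history of the $(j+1)$-door problem. If listening returns $a$ ones and $b$ zeros in $w$, then
$$v^{(j+1)}_w=\frac1{j+1}\big(j\,v^{(j)}_w,\ y\big),\qquad y=x_{j+1}^a(1-x_{j+1})^b.\tag{6}$$

*Upper bound.* A shuffle of all $j+1$ doors turns the vector into a multiple of the initial one. So the line of a vector depends only on the history since the last such shuffle. By (6),
$$N_0^{(j+1)}(m)\le(m+1)^2\hat N^{(j)}(m)=\exp\big(O(m/\lambda_j(m))\big).$$
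Take $\kappa$ in (5) small enough that this is at most $\sqrt t$ for large $t$. Theorem 3.1 gives
$$\ln\hat N^{(j+1)}(t)=O\big(t/\lambda_j(m)+\sqrt t\ln t\big)=O\big(t/\lambda_{j+1}(t)\big).$$

*Lower bound.* Take $\kappa$ in (5) large enough that $E^{(j)}(m)\ge t^3$ for large $t$. As $(m+1)^2\le t$, there are $t^2$ histories of length at most $m$ with distinct likelihoods and a common pair $(a,b)$. This pair is not $(0,0)$, since a history without listening has likelihood 1. Hence $y$ is transcendental over $\mathbb R(x_1,\dots,x_j)$.

Choose $p=\lfloor t/(m+1)\rfloor$ of these histories, $w_1,\dots,w_p$. Concatenate them, with a shuffle of all $j+1$ doors after each. By (6), the resulting likelihood is a constant multiple of
$$\prod_{k=1}^p\big(y+j\|v^{(j)}_{w_k}\|\big).$$
The roots of this polynomial in $y$ determine the chosen set. Therefore $E^{(j+1)}(t)\ge\binom{t^2}p\ge t^p$. By (5), $p\ln t=\Theta(t/\lambda_{j+1}(t))$, which completes the induction. □
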